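# Asynchronous Distributed Optimization with Semi-Random Delays: Faster Machines Can Slow Down Every Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite sum minimization when the data is split among $m$ asynchronous machines that report to a parameter server. If work times are exponential with mean one, the ADSAGA algorithm of Glasgow and Wootters minimizes a sum of $O(m)$ functions with condition number $\kappa\le m$ in time $\tilde O(1+\kappa/\sqrt m)$. We ask what happens if machines sometimes finish *early*. We show that a scheduler which never delays a machine, and triggers at most $m/4$ early reports in expectation, can force every algorithm to spend time $\kappa^{1/4}/m^{o(1)}$. We also give an algorithm that converges in time $\tilde O(\kappa^{1/4})$ against every scheduler that only speeds machines up. The best earlier guarantee we know for such schedulers is the $\tilde O(\sqrt\kappa)$ time of synchronous acceleration. Thus unannounced speedups have a polynomial cost, and its exponent is $1/4$.

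## 1 Introduction

When training data is partitioned among many machines, waiting for all of them at each step is expensive. An asynchronous algorithm lets a parameter server (PS) act on each report as it arrives. We study such algorithms for the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

Glasgow and Wootters [10] showed that random delays are useful here. With exponential work times, a few of the $m$ machines answer almost at once, so long chains of dependent gradient steps fit within one average work time. Their algorithm ADSAGA, a variant of SAGA [7], needs $\tilde O(n+\sqrt m\,\kappa)$ reports. For $n=m$ and $\kappa\le\sqrt m$, this is logarithmically many work times.

Their analysis requires the PS to know the rate of each machine. Their bound also contains the squared ratio of the largest rate to the smallest, so it can deteriorate when one machine becomes faster. One might expect this to be an artifact, because an early report is a correct report that happens to be fresher. This suggests the following question.

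> Suppose that each machine is only promised to be *at least as fast* as its exponential clock. Does the benefit of random delays survive?

We show that it survives only in part. A fast algorithm treats the first machines to answer as a sample of all the data, and early reports can bias that sample undetectably. However, the amount of misleading data is limited, and a suitable algorithm can exhaust it.

### 1.1 Our Model and Assumptions

**Assumptions on the functions.** Each $f_i$ is convex and $L$-smooth. The average $f$ is $L_f$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$. We put $\kappa=L/\mu$ and $\kappa_f=L_f/\mu\le\kappa$.

**Distribution of the data.** Machine $j$ stores the functions indexed by $S_j$, where $S_1,\dots,S_m$ partition $[n]$ into sets of equal size.

**Communication and delay model.** A *job* for machine $j$ is a pair $(i,x)$ with $i\in S_j$. At a *contact*, the machine returns $f_i(x)$ and $\nabla f_i(x)$ for its pending job, and the PS immediately gives it a new one. The first contact returns nothing. The PS cannot reach a machine between contacts. Contacts are of two kinds.

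- *Natural contacts* occur at the ticks of independent rate-one Poisson clocks, one per machine.
- *Extra contacts* are triggered by a scheduler, which makes finitely many in finite time. It knows the functions and the past, including the pending jobs. It does not know future clock ticks or future coin flips.

The PS sees the time, machine and content of each contact, but not its kind. We measure wallclock time and do not charge for computation at the PS.

**Remark 1.1 (Relationship to the stochastic model).** Without extra contacts, this is the equal-rate delay model of [10], and one unit of time corresponds to $m$ iterations on average. Unequal rates that are all at least one are a special case. So are rates that drift above one, and jobs that finish early on certain inputs. Our reports contain one more scalar than those of ADSAGA, namely the function value.

**Table 1.** Wallclock time up to logarithmic factors, for $n=m$ and $\kappa_f=\kappa\le m$.

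| Result | Extra contacts | Time |
|---|---|---|
| ADSAGA [10] | None | $1+\kappa/\sqrt m$ |
| ADSAGA with outer acceleration [10] | None | $1+\sqrt\kappa/m^{1/4}$ |
| Synchronous accelerated gradient [20] | Arbitrary | $\sqrt\kappa$ |
| **This work**, Theorem 3.1 | Arbitrary | $\kappa^{1/4}$ |
| **This work**, Theorem 4.1 (lower bound) | At most $m/4$ in expectation | $\kappa^{1/4}/m^{o(1)}$ |

### 1.2 Contributions

Fix $\delta>0$, and suppose that $n=O(m)$ and $m^\delta\le\kappa\le m$. We prove that the optimal time to halve the initial error with probability $1/2$ is
$$\kappa^{1/4+o(1)}\qquad\text{as } m\to\infty .$$
For example, when $\kappa=\sqrt m$, early reports raise the optimal time from $\tilde O(1)$ to $m^{1/8+o(1)}$.

The lower bound applies to all randomized algorithms, with no span assumption and no bound on the norm of a query. Arguments based on the number or depth of queries cannot show this effect, because extra contacts only increase both. Instead, our scheduler times truthful reports so that they cancel the information in the natural ones.

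The upper bound comes from an accelerated bundle method, which we call ADBM. It never estimates how often a machine reports. Each report becomes a constraint, and the analysis only needs the constraints to *contain* a random sample. Its guarantee holds for all $n\ge m$ and all $\kappa$, although we prove optimality only in the range above.

### 1.3 Related Work

**Asynchronous algorithms.** The closest work is [10]. Attia, Gaash and Koren [2] exploit short delays by discarding stale gradients, as we also do, but their delays are independent of the samples. Unknown participation probabilities are studied in federated learning; see [24] and its references. We know of no earlier method that beats time $\sqrt\kappa$ under every scheduler in our model.

**Lower bounds.** The finite sum bound of Woodworth and Srebro [22] and the depth bounds of Woodworth et al. [23] give time of order $1+\sqrt{\kappa/m}$ here when $n=m$. This is constant in our range. Tyurin [21] finds optimal times for stochastic optimization under arbitrary speeds that do not depend on the jobs. Those times can only decrease when speeds increase. Alistarh, De Sa and Konstantinov [1] show that a scheduler can slow down SGD by *delaying* gradients.

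**Semi-random models.** Apparently helpful adversaries go back to Blum and Spencer [3] and Feige and Kilian [8]. Moitra, Perry and Wein [18] show that one can shift a reconstruction threshold. Larsen, Pabbaraju and Shetty [15] show that one can break optimal learners. Kelner et al. [13] counter one in sparse recovery by reweighting at each step. Our scheduler is an adversary of this kind, acting on time.

**Techniques we build on.** ADBM uses Nesterov's coupling of iterates in a bundle method, following Lan [14]. It has one slack variable per function, as in the function splitting of Garrigos, Gower and Schaipp [9], whose guarantees are comparable to those of SGD. Earlier asynchronous bundle methods include [12, 17]. Our hard instance starts from Nemirovski's maximum of affine functions [19], smoothed as in [11] and protected against large queries as in [6]. Hiding one distribution inside a multiple of another is familiar from learning with untrusted data [4]. Here it must be done online, by timing alone, against adaptive queries.

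### 1.4 Organization

Section 2 presents the algorithm. Sections 3 and 4 state the upper and lower bounds and outline their proofs. Section 5 lists open questions. Complete proofs are in the appendices.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,\rho)$ for a closed ball. A bar denotes an average over $i\in[n]$. For $w\in\mathbb R^n_{\ge0}$ and $w'\in\mathbb R^n_{>0}$, let
$$\mathrm{KL}(w,w')=\frac1n\sum_i\psi(w_i,w_i'),\qquad \psi(b,b')=b\ln(b/b')-b+b'.$$
The notation $\tilde O$ suppresses logarithmic factors.

## 2 The ADBM Algorithm

The Asynchronous Distributed Bundle Method collects reports in two ways.

In a *full pass* at $x$, the PS obtains every $f_i(x)$ and $\nabla f_i(x)$. This takes at most $n/m+1$ contacts with each machine.

A *round* at $x$ lasts a fixed time $\tau$. The PS draws independent uniform indices $i_j\in S_j$, and gives the job $(i_j,x)$ to machine $j$ at each of its contacts. It keeps only the jobs that are both issued and answered during the round. Whatever the scheduler does, machine $j$ answers if its clock ticks twice. This has probability
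$$p=1-(1+\tau)e^{-\tau}.$$

The algorithm runs in phases. Between phases it holds a *certificate* $(X,y,(a_i))$. Here $X$ is a compact convex set containing $x^*$ and $y$, and each $a_i$ is an affine function with $a_i\le f_i$ on $\mathbb R^d$. The $a_i$ play the role of the stored gradients in SAGA. The *gap* of the certificate is
$$\Delta=f(y)-\min_X\bar a\ \ge\ f(y)-f^*.$$
The first certificate comes from a full pass at $y=x^0$. We let $a_i$ be the tangent plane of $f_i$ at $x^0$, and $X=\mathbb B(x^0,|\nabla f(x^0)|/\mu)$. The parameters are
$$\theta=\kappa_f^{-1/2},\qquad \Lambda=4L_f\theta+\frac{40L}{pm},\qquad W=\frac{44n}{pm},\qquad T=\Big\lceil5\Big(\frac1\theta+\frac\Lambda\mu+W\ln(en)\Big)\Big\rceil .$$

**Algorithm 1: One phase of ADBM**

*Input:* a certificate $(X,y,(a_i))$ with gap $\Delta$. If $\Delta=0$, return it unchanged.

1. Replace $X$ by $X\cap\mathbb B(y,\sqrt{2\Delta/\mu})$. Set $y_0=z_0=y$ and $w_0=(\Delta,\dots,\Delta)$.
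2. For $k=1,\dots,T$:
   - Run a round at $x_k=(1-\theta)y_{k-1}+\theta z_{k-1}$. Let $J_k\subseteq[n]$ be the set of indices answered. Write $\ell_{k,i}$ for the tangent plane of $f_i$ at $x_k$.
   - Let $(z_k,w_k)$ minimize
   $$\bar a(z)+\bar w+\frac\Lambda2|z-z_{k-1}|^2+W\,\mathrm{KL}(w,w_{k-1})\tag{1}$$
   over $z\in X$ and $w\ge0$, subject to $\ell_{k,i}(z)\le a_i(z)+w_i$ for all $i\in J_k$.
   - Set $y_k=(1-\theta)y_{k-1}+\theta z_k$.
3. Set $y^+=\frac1T\sum_{k=1}^Ty_k$ and run a full pass at $y^+$.
4. Let $\check f_i$ be the maximum of $a_i$ and all $\ell_{k,i}$ with $i\in J_k$, and let $\check f^*=\min_X\frac1n\sum_i\check f_i$. Choose convex combinations $a_i^+$ of the affine functions defining $\check f_i$ such that $\min_X\bar a^+=\check f^*$.

*Output:* $(X,y^+,(a_i^+))$, with gap $\Delta^+=f(y^+)-\check f^*$.

Step 1 keeps $x^*$ in $X$ by strong convexity, and the combinations in Step 4 exist by the minimax theorem. Hence the output is again a certificate.

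The slack $w_i$ estimates how far $f_i$ lies above $a_i$ near the solution. Minimizing (1) over $w_i$ gives
$$w_{k,i}=\max\{e^{-1/W}w_{k-1,i},\ \ell_{k,i}(z_k)-a_i(z_k)\},\tag{2}$$
where the second term is omitted if $i\notin J_k$. Thus a report has no effect unless it reaches a slowly decaying threshold. A function that pulls hard on the iterate raises its own threshold.

## 3 Convergence Result and Proof Overview

**Theorem 3.1.** *Let $R=(\kappa+n\ln(en))/m$ and $\tau=\min\{1,\sqrt R/\kappa_f^{1/4}\}$. For every scheduler and every $\epsilon\in(0,1)$, after $\lceil\log_2(2\kappa_f/\epsilon)\rceil$ phases ADBM holds a point $y$ with*
$$\mathbb E[f(y)-f^*]\le\epsilon\,(f(x^0)-f^*).$$
*The expected wallclock time is*
$$O\Big(\big(R+\sqrt R\,\kappa_f^{1/4}\big)\log(2\kappa_f/\epsilon)\Big).$$

When $n$ and $\kappa$ are $O(m)$, we have $R=O(\log(2m))$ and the time is $\tilde O(\kappa_f^{1/4})$. The theorem follows from a bound for one phase.

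**Proposition 3.2.** *Conditioned on the history before a phase, $\mathbb E[\Delta^+]\le\Delta/2$.*

To analyze a phase, subtract a common constant from all $f_i$ and $a_i$ so that $f(y_0)=\Delta$. Then
$$f\ge\bar a\ge0\ \text{ on } X,\qquad 0\le\check f^*\le\Delta.\tag{3}$$
Write $\delta_k=z_k-z_{k-1}$, and define the model value and the movement in round $k$ by
$$v_k=\bar a(z_k)+\bar w_k,\qquad B_k=\frac\Lambda2|\delta_k|^2+W\,\mathrm{KL}(w_k,w_{k-1}).$$
The first lemma gives a budget for these quantities. It holds for any sets $J_k$, so the scheduler cannot enlarge the budget.

**Lemma 3.3 (Budget).** *On every run,*
$$\sum_{k=1}^T(v_k+B_k)\le T\check f^*+\Delta\big(\Lambda/\mu+W\ln(en)\big).$$

The second lemma compares the model with the full tangent plane $\bar\ell_k$, which the PS never sees. If many constraints were badly violated, the natural reports would include some of them and force a large movement.

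**Lemma 3.4 (Hidden Sample).** *Let $h_i=f_i-a_i$. For every $k$,*
$$\mathbb E[\bar\ell_k(z_k)]\le\mathbb E\Big[1.11\,v_k+W\,\mathrm{KL}(w_k,w_{k-1})+\frac\Lambda4|\delta_k|^2+\frac1{20}\bar h(x_k)\Big].$$

Together with the usual accelerated descent inequality, these lemmas show that about $\sqrt{\kappa_f}+R/p$ rounds halve the gap. Since $p\approx\tau^2$, a phase takes time about $\tau\sqrt{\kappa_f}+R/\tau$. Our choice of $\tau$ balances the two terms.

**Remark 3.5 (Interrupting machines).** Suppose the PS could replace all pending jobs at the start of a round. Then one tick would suffice, and Proposition 3.2 would hold with $p=1-e^{-\tau}$. Taking $\tau=\min\{1,R/\sqrt{\kappa_f}\}$ would give time $O(R)$ per phase under every scheduler. So for $n=m$ and $\kappa\le\sqrt m$, stale jobs alone and early reports alone each allow time $\tilde O(1)$. The polynomial cost comes from their combination.

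## 4 Lower Bound and Proof Overview

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $m$ divide $n$, let $\kappa\ge16$, and suppose that*
$$\kappa\ge\Psi:=\exp\Big(c\sqrt{\ln(m\kappa)\ln\ln(m\kappa)}\Big).$$
*For every randomized algorithm there are an instance with $L/\mu=\kappa$, in dimension polynomial in $m\kappa$, and a scheduler such that:*

1. *the expected total number of extra contacts is at most $m/4$;*
2. *with probability at least $4/5$, the point $\hat x$ that the algorithm outputs at time $\kappa^{1/4}/\Psi$ satisfies*
$$f(\hat x)-f^*>\tfrac12\,(f(0)-f^*).$$

For $m^\delta\le\kappa\le m$ we have $\Psi=\kappa^{o(1)}$. Theorem 3.1 with $\epsilon=1/8$, and Markov's inequality applied to both the error and the time, give the matching upper bound stated in Section 1.2.

The instance has $N\approx\sqrt\kappa$ stages. To pass a stage, a query must match a secret string of logarithmically many signs. In each stage, a fraction $\beta\approx1/N$ of the machines are *decoys*, whose functions are unrelated to the secret. Most machines are never decoys, so halving the error still requires passing every stage.

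In a window of length $\tau$, a fraction of about $\tau^2$ of the machines naturally receive a job and answer it. If $\tau^2\ll\beta$, the decoys outnumber them. The scheduler hurries a decoy less when a regular machine would be likely to give the same answer. With the right rates, the PS's view of the window is independent of the secret. Each stage then costs time about $\sqrt\beta$, for a total of $N\sqrt\beta\approx\kappa^{1/4}$.

The main obstacle is smoothness. The gradient of a smoothed maximum reveals every nearly maximal piece. A query that ties all the pieces could therefore reveal the entire secret, and almost no decoy could imitate the answer. We give each machine private random offsets, which make large ties unlikely. Answers that reveal only a few signs can be imitated, at a cost that accounts for the factor $\Psi$.

## 5 Conclusion and Open Questions

For $n=O(m)$ and $m^\delta\le\kappa\le m$, the optimal time under unannounced speedups is $\kappa^{1/4+o(1)}$. It is polynomially smaller than the synchronous time, and it can be polynomially larger than the time under exact exponential delays. Several questions remain.

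1. Our scheduler looks at the pending jobs. What is the optimal time if the speedups must be fixed in advance?
2. The lower bound uses the rule that jobs are assigned at contacts. Does it help to keep a machine idle and assign its job later?
3. What is the optimal time when $n$ or $\kappa$ is much larger than $m$? Can $\Psi$ be made polylogarithmic?
4. ADBM stores tangent planes and solves a convex program in each round. Can an update as cheap as that of ADSAGA achieve the same time?

## A Proof of ADBM Convergence

We first deduce the theorem from the proposition.

*Proof of Theorem 3.1.* The first gap is $|\nabla f(x^0)|^2/\mu\le2\kappa_f(f(x^0)-f^*)$. Proposition 3.2 therefore gives the stated accuracy.

For $\tau\le1$ we have $p=\tau^2\int_0^1ue^{-\tau u}du\ge\tau^2/4$. The rounds of one phase thus take time
$$\tau T=O\big(\tau\sqrt{\kappa_f}+R/\tau\big)=O\big(R+\sqrt R\,\kappa_f^{1/4}\big).$$
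A full pass takes time at most $\max_jZ_j$, where each $Z_j$ is a sum of $n/m+1$ independent unit exponentials. By Jensen's inequality,
$$\mathbb E\max_jZ_j\le2\ln\sum_j\mathbb Ee^{Z_j/2}=2\ln\big(m2^{n/m+1}\big)=O(R).\qquad\square$$

From now on we condition on the history before the phase and use the normalization (3). The iterates lie in the compact set $X$, and the slacks are bounded by (2), so all expectations below are finite.

*Proof of Lemma 3.3.* Let $u\in X$ attain $\check f^*$, and put $w_i^*=\check f_i(u)-a_i(u)\ge0$. The pair $(u,w^*)$ is feasible in every round, and $\bar a(u)+\bar w^*=\check f^*$. Define the potential
$$\phi(k)=\frac\Lambda2|u-z_k|^2+W\,\mathrm{KL}(w^*,w_k).$$
By (2), every $w_k$ is strictly positive. The first-order optimality condition for (1), combined with the three-point identity for Bregman divergences [5], gives
$$v_k+B_k\le\check f^*+\phi(k-1)-\phi(k).$$
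By (3), $\bar w^*\le\Delta$, and so $w_i^*\le n\Delta$ for each $i$. Hence $\mathrm{KL}(w^*,w_0)\le\Delta\ln n+\Delta$. Step 1 ensures that $|u-z_0|^2\le2\Delta/\mu$. Summing over $k$ and using $\phi(T)\ge0$ proves the lemma. $\square$

*Proof of Lemma 3.4.* Applying $\ln t\le t-1$ to $t=\sqrt{b'/b}$ shows that $\psi(b,b')\ge(\sqrt b-\sqrt{b'})^2$. Young's inequality then gives
$$b\le1.05\,b'+21\,\psi(b,b'),\qquad b'\le1.05\,b+21\,\psi(b,b').\tag{4}$$
Abbreviate $\mathrm{KL}_k=\mathrm{KL}(w_k,w_{k-1})$. Let $I_k$ consist of the indices $i_j$ of the machines whose clocks tick at least twice in round $k$. Then $I_k\subseteq J_k$, and $I_k$ is independent of the history before the round. Write $\mathbb E_k$ for expectation conditioned on that history.

Define the affine functions
$$V_i=\ell_{k,i}-a_i-1.05\,w_{k-1,i},\qquad \hat V=\frac1{pm}\sum_{i\in I_k}V_i .$$
Each $V_i$ is determined before the round, and each index belongs to $I_k$ with probability $pm/n$. Therefore $\mathbb E_k\hat V=\bar V$.

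For $i\in I_k$, the constraint in (1) and the first inequality of (4) give $V_i(z_k)\le21\,\psi(w_{k,i},w_{k-1,i})$. Consequently
$$\hat V(z_k)\le\frac{21n}{pm}\mathrm{KL}_k.\tag{5}$$
The point $z_k$ depends on the round, so we expand around $z_{k-1}$:
$$\bar V(z_k)=\hat V(z_k)+\zeta_k+\langle\xi_k,\delta_k\rangle,\tag{6}$$
where $\zeta_k=(\bar V-\hat V)(z_{k-1})$ and $\xi_k=\nabla(\bar V-\hat V)$. We have $\mathbb E_k\zeta_k=0$.

Each $h_i$ is nonnegative and $L$-smooth on $\mathbb R^d$, so $|\nabla h_i|^2\le2Lh_i$. The machines contribute independently to $\hat V$, and $\nabla V_i=\nabla h_i(x_k)$. Hence
$$\mathbb E_k|\xi_k|^2\le\frac1{pm}\cdot\frac1n\sum_i|\nabla h_i(x_k)|^2\le\frac{2L}{pm}\bar h(x_k)\le\frac\Lambda{20}\bar h(x_k).\tag{7}$$

The second inequality of (4), together with $\bar a(z_k)\ge0$, gives
$$\bar\ell_k(z_k)=\bar a(z_k)+1.05\,\bar w_{k-1}+\bar V(z_k)\le1.11\,v_k+23\,\mathrm{KL}_k+\bar V(z_k).$$
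Substitute (5) and (6), and use
$$23+\frac{21n}{pm}\le W,\qquad \langle\xi_k,\delta_k\rangle\le\frac1\Lambda|\xi_k|^2+\frac\Lambda4|\delta_k|^2.$$
Taking expectations and applying (7) completes the proof. $\square$

*Proof of Proposition 3.2.* Since $y_k-x_k=\theta\delta_k$, smoothness and convexity give
$$f(y_k)\le\bar\ell_k(y_k)+\frac{L_f\theta^2}2|\delta_k|^2\le(1-\theta)f(y_{k-1})+\theta\,\bar\ell_k(z_k)+\frac{L_f\theta^2}2|\delta_k|^2.$$
The function $\bar h$ is nonnegative and $L_f$-smooth, and $\bar h\le f$ on $X$. Thus
$$\bar h(x_k)\le\bar h(y_k)+\frac{|\nabla\bar h(y_k)|^2}{2L_f}+L_f|x_k-y_k|^2\le2f(y_k)+L_f\theta^2|\delta_k|^2.$$
Combine these two bounds with Lemma 3.4. Because $\Lambda/4+L_f\theta/2+L_f\theta^2/20\le\Lambda/2$, we obtain
$$\frac1\theta\,\mathbb E\big[f(y_k)-(1-\theta)f(y_{k-1})\big]\le\mathbb E\big[1.11\,v_k+B_k+0.1f(y_k)\big].$$
Sum over $k$. Since $f(y_T)\ge0$, the left side sums to at least $\sum_k\mathbb Ef(y_k)-\Delta/\theta$. Convexity, Lemma 3.3 and the choice of $T$ now give
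$$\mathbb Ef(y^+)\le\frac{1.11}{0.9}\Big(\mathbb E\check f^*+\frac\Delta5\Big)\le\frac54\,\mathbb E\check f^*+\frac\Delta4.$$
Finally $\check f^*\le\Delta$, so $\mathbb E[f(y^+)-\check f^*]\le\Delta/2$. $\square$

## B Proof of the Lower Bound

We construct a random instance. All functions on machine $j$ will equal a single function $F_j$, so a job is just a point $x$.

### B.1 The instance

Set
$$D=\lceil\log_2(100m\kappa)\rceil,\quad r=\Big\lceil\sqrt{D/\log_2D}\Big\rceil,\quad K=(2Dr)^2\lceil2^{D/r}\rceil,\quad G=K+2,\quad C=K^2(2D)^{2r},$$
$$N=\Big\lfloor\sqrt{\kappa/(64DG)}\Big\rfloor,\qquad\beta=\frac1{40N},\qquad\gamma=\sqrt{2C/\beta},\qquad\tau=\frac1{2\gamma}.$$
Both $\ln G$ and $\ln C$ are $O(\sqrt{D\ln D})$. For a large enough constant $c$, we therefore have $N\ge1$ and
$$N\tau=\sqrt{N/(320C)}\ge\kappa^{1/4}/\Psi.\tag{8}$$
Note also that $\gamma\ge K\ge4$. Further set
$$A=8NG,\qquad M=A+\sqrt{1+NDA^2},\qquad d_0=\lceil4M^2ND2^D\rceil,\qquad\mu=4/\kappa.$$

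The space consists of $ND$ blocks of $d_0$ coordinates, indexed by $(s,l)\in[N]\times[D]$. Its dimension is polynomial in $m\kappa$. In each block choose a uniform *position*, and write $x_{s,l}$ for the coordinate of $x$ at that position. Also choose uniform signs $\sigma_{s,l}\in\{\pm1\}$. All these choices are independent. We call $\sigma_s=(\sigma_{s,l})_l$ the *secret* of stage $s$.

Each machine has a list of convex functions, called *pieces*. Every list contains the *norm piece* $\sqrt{1+|x|^2}-M$. The remaining pieces are drawn independently for each machine and stage $s$, given the positions and secrets.

- With probability $1-\beta$, the machine is *regular* in stage $s$. It gets the $D$ *linear pieces* $\sigma_{s,l}x_{s,l}+b_l-sG$, with independent uniform *offsets* $b_l\in[K]$.
- With probability $\beta$, it is a *decoy* in stage $s$. It gets the constant piece $-sG$, called the *floor* of stage $s$. In addition, for each $l$ independently with probability $1/D$, it gets a linear piece $\pm x_{s,l}+b_l-sG$, with an independent uniform sign and offset.

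We call this outcome the machine's *type* in stage $s$. Let $U_j(x)$ be the vector of values of the pieces of machine $j$, and define
$$F_j(x)=\operatorname{smax}(U_j(x))+\frac\mu2|x|^2,\qquad\operatorname{smax}(U)=\max_{\pi\ge0,\ \sum_e\pi_e=1}\Big\{\langle\pi,U\rangle-\frac12|\pi|^2\Big\}.$$
Clearly $\max U-\frac12\le\operatorname{smax}(U)\le\max U$.

A piece in a list is *active* at $x$ if its value is strictly greater than the largest value minus one. Deleting inactive pieces does not change the active set.

**Claim B.1.** *Each $F_j$ is $\mu$-strongly convex and $4$-smooth. Its value and gradient at $x$ are determined by $x$ and the active pieces.*

*Proof.* The function smax is convex and nondecreasing in each coordinate. Its composition with convex pieces is therefore convex.

The gradient of smax is the projection $\pi(U)$ of $U$ onto the simplex, which is $1$-Lipschitz. It has the form $\pi_e=(U_e-\nu)_+$, and $\pi_e\le1$ forces $\nu\ge\max U-1$. Thus inactive pieces have weight zero, which proves the second assertion.

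The linear pieces of one machine use distinct coordinates. The norm piece is $1$-Lipschitz and $1$-smooth. Hence the Jacobian of $U_j$ has norm at most $\sqrt2$, and the gradient of $\operatorname{smax}\circ\,U_j$ has Lipschitz constant at most $2+1$. Finally, $\mu\le1$. $\square$

Call the instance *good* if at most $m/4$ machine–stage pairs are decoys. The expected number is $m/40$, so the instance is good with probability at least $9/10$. Say that $x$ *passes* stage $s$ if $\sigma_{s,l}x_{s,l}<0$ for every $l$.

**Claim B.2.** *If the instance is good and $x$ does not pass stage $N$, then $f(x)-f^*>\frac12(f(0)-f^*)$.*

*Proof.* Let $x^\circ_{s,l}=-A\sigma_{s,l}$, with all other coordinates zero. At $x^\circ$, every piece is at most $A$. Every piece of a machine that is never a decoy is at most $-A$. Therefore
$$f^*\le-\frac34A+\frac14A+\frac{2NDA^2}\kappa\le-\frac A4=-2NG.$$
At $x$, each machine has a piece of value at least $-NG$, namely a linear piece of stage $N$ or the floor of that stage. At the origin, all pieces are at most $-2$. Hence
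$$f(x)\ge-NG-\tfrac12\ge\tfrac12(f^*-1)>\tfrac12\big(f^*+f(0)\big).\qquad\square$$

### B.2 Surrogate answers

*Window* $s$ is the time interval $[(s-1)\tau,s\tau)$. For jobs issued in this window, a machine's *surrogate list* consists of the norm piece, its pieces from stages at most $s$, and the floor of stage $s$. The floor is included even if the machine is regular. The *surrogate answer* to a job $x$ is the active set of this list at $x$, including the formulas of its pieces.

We make one modification for machines that are regular in stage $s$. Count the distinct stage-$s$ linear pieces in the machine's answers to jobs issued in the window. If a new answer would bring this count to $2r$ or more, we *truncate*. That is, we delete for the rest of the window all stage-$s$ linear pieces that appeared in no earlier answer, and recompute the new answer. Thus fewer than $2r$ such pieces ever appear.

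Fix a machine, the positions, its types before stage $s$, and a sequence of jobs $x^1,\dots,x^k$. For a sequence of answers $\omega=(\rho_1,\dots,\rho_k)$, let $P_{\sigma_s}(\omega)$ be the probability that a random regular type gives these surrogate answers. Let $Q(\omega)$ be the same probability for a random decoy type. We suppress the jobs from the notation. The function $Q$ does not depend on $\sigma_s$.

**Lemma B.3 (Imitation).** *For every sequence of jobs and every $\omega$, we have $P_{\sigma_s}(\omega)\le C\,Q(\omega)$.*

*Proof.* Suppose $P_{\sigma_s}(\omega)>0$. Let $\mathcal E$ be the set of stage-$s$ linear pieces appearing in $\omega$, so that $|\mathcal E|<2r$. The answers specify $|\mathcal E|$ offsets, and hence $P_{\sigma_s}(\omega)\le K^{-|\mathcal E|}$.

Consider the decoy type whose linear pieces are exactly $\mathcal E$. At each job, its surrogate list is obtained from that of a regular type producing $\omega$ by deleting inactive pieces. So it also produces $\omega$. Its probability is
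$$(1-1/D)^{D-|\mathcal E|}(2DK)^{-|\mathcal E|}\ge\tfrac14(2D)^{-2r}K^{-|\mathcal E|}\ge K^{-|\mathcal E|}/C.\qquad\square$$

### B.3 The scheduler

In window $s$, the scheduler acts only on the decoys of stage $s$. After window $N$ it does nothing. For a sequence $\omega$ of $k\ge1$ answers with $Q(\omega)>0$, define
$$\Gamma(\omega)=\frac1\beta\Big(2^kC-(1-\beta)\frac{P_{\sigma_s}(\omega)}{Q(\omega)}\Big),\qquad\text{and put }\ \Gamma(\emptyset)=\gamma.$$
The scheduler assigns a *multiplier* $g$ to each of a decoy's waits.

- The wait from the start of the window to the first contact has $g=\gamma$.
- When the decoy receives its $k$th job of the window, the scheduler computes the surrogate answer $\rho_k$. The wait for this job has $g=\Gamma(\rho_1,\dots,\rho_k)/\Gamma(\rho_1,\dots,\rho_{k-1})$.

Lemma B.3 gives $(2^k-1)C\le\beta\,\Gamma(\omega)\le2^kC$. Therefore $g\in[\gamma/2,\gamma]$ for $k=1$, and $g\in[1,4]$ for $k\ge2$. In all cases $1\le g\le\gamma$.

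At elapsed time $t$ in a wait, until the window ends, the scheduler triggers an extra contact at rate
$$\frac{ge^{-t}}{1-g(1-e^{-t})}-1.$$
This rate is nonnegative because $g\ge1$, and finite because $g\tau\le1/2$. Adding the natural clock, the length of the wait has density $ge^{-t}$ within the window.

Each wait thus ends inside the window with conditional probability at most $1/2$. So a decoy makes at most one contact in its window in expectation. This proves part 1 of Theorem 4.1 for every good instance. A regular machine makes $\tau\le1$ contacts per window in expectation. Hence the expected number of jobs issued before time $N\tau$ is at most $mN$.

In the *surrogate run*, the PS receives the values and gradients computed from the surrogate answers. The real and surrogate runs use the same instance, clocks, scheduler rule and coins. They agree as long as each surrogate answer equals the true active set. The bound $mN$ applies to both runs.

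Through window $s$, the surrogate run does not depend on the positions, secrets or types of later stages. Let $\mathcal G_s$ contain the PS's coins, all positions, the secrets and types of stages before $s$, and the surrogate run before window $s$. The *view* of window $s$ lists the times, machines and surrogate answers of its contacts.

**Lemma B.4 (Masking).** *In the surrogate run, conditioned on $\mathcal G_s$ and on the view of window $s$, the secret $\sigma_s$ is uniform.*

*Proof.* Given $\mathcal G_s$, the secret and types of stage $s$ have their original distribution. It suffices to show that the density of a view does not depend on $\sigma_s$.

A view determines all jobs issued in the window. The first contact of each machine returns nothing, or an answer determined by $\mathcal G_s$. Given $\sigma_s$, the types are independent. Moreover, a machine's answers and contact rate depend only on its own type, jobs and contact times. After summing over types, the density of the view is therefore a product of one factor per machine.

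Put $\alpha_0=1-\beta+\beta\gamma$, and $\alpha_k=2^kC$ for $k\ge1$. For every $\omega$ of length $k\ge0$, the definition of $\Gamma$ gives
$$(1-\beta)P_{\sigma_s}(\omega)+\beta\,Q(\omega)\Gamma(\omega)=\alpha_kQ(\omega).\tag{9}$$
If $Q(\omega)=0$, we read $Q(\omega)\Gamma(\omega)$ as zero, and (9) holds by Lemma B.3.

A machine with no contacts contributes the factor $1-\alpha_0(1-e^{-\tau})$.

Now consider a machine with contacts at times $t_0<\dots<t_k$, measured from the start of the window. It has delivered answers $\omega=(\rho_1,\dots,\rho_k)$ to jobs of this window, and a further answer $\rho$ is pending. Put $q=1-e^{-(\tau-t_k)}$.

For a regular machine, the density of these contact times, with no later contact in the window, is $e^{-t_k}(1-q)$. For a decoy, the multipliers telescope and the density is $e^{-t_k}(\Gamma(\omega)-q\,\Gamma(\omega\rho))$. The machine's factor is therefore
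$$e^{-t_k}\sum_\rho\Big[(1-\beta)P_{\sigma_s}(\omega\rho)(1-q)+\beta\,Q(\omega\rho)\big(\Gamma(\omega)-q\,\Gamma(\omega\rho)\big)\Big].$$
Summing $P_{\sigma_s}(\omega\rho)$ or $Q(\omega\rho)$ over $\rho$ gives the corresponding probability of $\omega$. Applying (9) to $\omega$ and to each $\omega\rho$, the factor equals
$$e^{-t_k}(\alpha_k-q\,\alpha_{k+1})\,Q(\omega).$$
No factor depends on $\sigma_s$. $\square$

### B.4 Comparing the two runs

**Claim B.5.** *In the surrogate run, a given machine is truncated in a given window with probability at most $2\cdot2^{-D}$.*

*Proof.* We may condition on the machine being regular in that stage. Its contacts in the window are then all natural. It receives more than $r$ jobs with probability at most $\tau^{r}\le K^{-r}\le2^{-D}$.

Next, condition on all randomness except this machine's $D$ offsets in this stage. Each of its jobs in the window is then determined by its answers to its earlier jobs in the window. Suppose that truncation occurs within the first $r$ jobs. List the first $2r$ linear pieces of the stage that appear, using the last answer before it is recomputed, and breaking ties by index.

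Record the index and job number of each listed piece. For the first listed piece of each job, also record its offset. Any other listed piece of that job has a value at distance less than one from the value of the first. This leaves at most two choices for its integer offset, so we record one bit. There are at most $(2Dr)^{2r}K^r$ possible records.

A record determines the $2r$ listed offsets, by induction on the job number. Indeed, the earlier answers determine the next job, and the record then gives the offsets of its listed pieces. For every job before the last, all new pieces are listed. Its answer is therefore the active set among the pieces known so far.

Each record thus occurs with probability at most $K^{-2r}$. The total probability is at most $((2Dr)^2/K)^r\le2^{-D}$. $\square$

*Proof of Theorem 4.1.* By (8), the output is determined by the PS's coins and the first $N$ windows. Consider three bad events in the surrogate run.

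- **(E1)** Some machine is truncated. By Claim B.5, this has probability at most $2mN2^{-D}$.
- **(E2)** For some $s$, a job issued in window $s$ passes stage $s$, or the output passes stage $N$. By Lemma B.4, each such point passes with conditional probability at most $2^{-D}$. The total probability is at most $(mN+1)2^{-D}$.
- **(E3)** For some $s$, a job $x$ issued in window $s$ has $|x_{s',l}|>|x|/(2M)$ for some $s'>s$ and some $l$. At most $4M^2$ coordinates of $x$ are this large, and the later positions are independent of the run through window $s$. The total probability is at most $mN\cdot ND\cdot4M^2/d_0\le mN2^{-D}$.

Since $N\le\kappa$, these probabilities sum to at most $5mN2^{-D}\le1/20$. Suppose that none of the events occurs, and consider a job $x$ issued in window $s$.

Every floor of a later stage is at most $-sG-1$. Since (E3) fails, every linear piece of a later stage is at most
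$$\frac{|x|}{2M}-2-sG.$$
If $|x|\le2M$, this is at least one below the floor of stage $s$. If $|x|>2M$, it is at least one below the norm piece, which is then at least $|x|/2$. Adding the later pieces to the surrogate list therefore leaves the active set unchanged.

For a decoy of stage $s$, the resulting list is its true list. For a regular machine, it differs from the true list only by the floor of stage $s$. Since (E2) fails, that machine has a linear piece of value at least $1-sG$, so this floor is inactive.

Thus every surrogate answer is the true active set. By Claim B.1, the two runs coincide, and the real output does not pass stage $N$.

With probability at least $1-\frac1{10}-\frac1{20}>\frac45$, the instance is good and the real output does not pass stage $N$. By averaging, there is a fixed good instance on which the output fails to pass with probability at least $4/5$. Claim B.1 gives $L/\mu=\kappa$ with $L=4$, and Claim B.2 gives part 2 of the theorem. Part 1 was proved in Section B.3. $\square$
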